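\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\rho}{\varrho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cL}{\overline{\Lambda}}

\begin{document}

\title{Recovering the level-set function from the spectral gap of simple slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral gap of simple slice sampling is known to depend on the target density $\rho$ only through the volumes of its level sets. We prove converse statements by considering the gap for $\rho^\beta$ as a function of $\beta$. For coercive polynomial potentials, and for real-analytic potentials on a ball or a box, this function determines the level-set function up to scaling. For arbitrary densities, it stays above $1/(k+1)$ only if the known sufficient condition for this bound holds up to a factor $4(k+1)$. Under mild regularity assumptions, it is constant exactly for gamma and negative binomial energy distributions, and it converges as $\beta\to\infty$ exactly when the volumes vary regularly at the mode.
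\end{abstract}

\noindent{\bf Classification. Primary: 65C40; Secondary: 60J22, 34A55, 26A12.}

\section{Introduction}

Many sampling problems come with a temperature. In annealing, in statistical mechanics and in Bayesian inference with small noise, one is given a $\sigma$-finite measure $\nu$ on a space $G$ and a function $\rho\colon G\to(0,\infty)$, and one needs samples from
\[
\pi_\beta(\dd x)=\frac{\rho(x)^\beta\,\nu(\dd x)}{Z(\beta)},\qquad Z(\beta):=\int_G\rho^\beta\,\dd\nu .
\]
We assume throughout that $0<Z(\beta)<\infty$ for all $\beta>0$. The main case is the Lebesgue measure on $G\subseteq\R^d$, but $\nu$ may also be a prior. We study the following $\pi_\beta$-reversible Markov chain.

\begin{alg}\label{alg}
Simple slice sampling for $\rho^\beta$ moves from $X_n=x$ to $X_{n+1}$ as follows.
\begin{enumerate}
\item Choose a height $T_n$ uniformly in $[0,\rho(x)^\beta]$.
\item Choose $X_{n+1}$ according to the normalized restriction of $\nu$ to $\{\rho^\beta\ge T_n\}$.
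\end{enumerate}
\end{alg}

Let $U_{\rho^\beta}$ be its Markov operator and let $L_2^0(\pi_\beta)$ be the space of centered square integrable functions. The spectral gap and the level-set function are
\[
\gamma_\rho(\beta):=1-\|U_{\rho^\beta}\|_{L_2^0(\pi_\beta)\to L_2^0(\pi_\beta)},
\qquad \ell_\rho(t):=\nu(\rho\ge t).
\]
Geometric and uniform ergodicity of the chain were studied by Roberts and Rosenthal \cite{RR99} and by Mira and Tierney \cite{MT02}. Natarovskii, Rudolf and Sprungk \cite{NRS} proved that the gap depends only on $\ell_\rho$, and they introduced the classes $\Lambda_k$. In an equivalent formulation, $\ell\in\Lambda_k$ if $\ell$ vanishes on some interval $[M,\infty)$ and
\begin{equation}\label{eq:radius}
u\mapsto \ell(Me^{-u})^{1/k},\qquad u>0,
\end{equation}
is concave, strictly increasing, and tends to zero at zero. They showed that $\ell_\rho\in\Lambda_k$ implies a gap of at least $1/(k+1)$. Rudolf and Sch\"ar \cite{RS} extended this to other reference measures and raised the question of its sharpness. Sch\"ar \cite[Theorem~3.3]{Sc} extended it from integer to real $k>0$. For the transfer of such estimates to hybrid slice samplers see \cite{LR,PRSW}, and for recent Wasserstein bounds see \cite{Ha}.

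These works pass from the level sets to the speed of the chain. We ask about the opposite direction: \emph{what does the spectral gap reveal about the level-set function?} One number cannot reveal much. However, membership in $\Lambda_k$ is unchanged when $\rho$ is replaced by $\rho^\beta$, so the known estimate in fact says
\begin{equation}\label{eq:known}
\ell_\rho\in\Lambda_k\quad\Longrightarrow\quad \gamma_\rho(\beta)\ge\frac1{k+1}\quad\text{for all }\beta>0 .
\end{equation}
This suggests taking the function $\gamma_\rho$ as the datum. To our knowledge this inverse problem has not been considered. For bounded $\rho$ we normalize $\|\rho\|_\infty=1$, and we write $L(u):=\ell_\rho(e^{-u})$.

\medskip
\textbf{First main result (Theorem~\ref{thm:converse}):}
The implication \eqref{eq:known} can be reversed, with the same $k$, up to a bounded factor. Let $\cL_k$ be the slightly larger class in which $\ell$ vanishes on $(M,\infty)$ and \eqref{eq:radius} is only required to be positive, non-decreasing and concave. If $\gamma_\rho\ge1/(k+1)$ everywhere, then
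\[
\ell_\rho\le\widetilde\ell\le4(k+1)\,\ell_\rho\qquad\text{for an explicit }\widetilde\ell\in\cL_k .
\]
No regularity of $\rho$ is assumed, and the factor cannot be reduced below $k+1$. It follows that $\inf_\beta\gamma_\rho(\beta)>0$ if and only if $\rho$ is bounded and $L$ is doubling.

\medskip
\textbf{Second main result (Theorem~\ref{thm:constant}):}
Let $\rho$ be bounded and non-constant, and assume a tail condition which holds for all log-concave Lebesgue densities and all finite $\nu$. Then the gap is independent of the temperature if and only if
\[
L(u)=c\,u^k\qquad\text{or}\qquad L(u)=c\binom{\lfloor u/\delta\rfloor+k}{\lfloor u/\delta\rfloor}
\]
for some $c,k,\delta>0$. In both cases it equals $1/(k+1)$.

\medskip
\textbf{Third main result (Theorems~\ref{thm:limit} and~\ref{thm:unique}):}
If in addition $L$ has no jumps, not even asymptotically at zero, then
\[
\lim_{\beta\to\infty}\gamma_\rho(\beta)=\frac1{k+1}
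\quad\Longleftrightarrow\quad
\lim_{u\to0}\frac{L(su)}{L(u)}=s^k\quad\text{for all }s>0 .
\]
Moreover, two densities of this kind with $k>0$ whose gaps agree on an interval of temperatures have proportional level-set functions, provided that the ratio of these functions is piecewise monotone. All hypotheses hold when $-\log\rho$ is a coercive polynomial on $\R^d$, or is real-analytic on a ball or a box, however many modes it has (Corollary~\ref{cor:analytic}). In this class the gap therefore determines the level-set function. Its low temperature limit is $1/(k+1)$, where $k$ is the real log canonical threshold.

\medskip
The paper is organized as follows. Section~\ref{sec:converse} introduces the notation and proves the converse of \eqref{eq:known}. In Section~\ref{sec:constant} we study the eigenfunctions of the chain $(T_n)$ and classify the densities with constant gap. Section~\ref{sec:limit} contains the limit theorem, the uniqueness theorem and examples.

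\section{Converse spectral gap estimate}\label{sec:converse}

Put $\Phi:=-\log\rho$, so that $L(u)=\nu(\Phi\le u)$ is non-decreasing and right-continuous on $\R$. The words ``bounded'' and ``constant'' are understood $\nu$-almost everywhere when applied to $\rho$. The normalization $\|\rho\|_\infty=1$ means that $L=0$ on $(-\infty,0)$ and $L>0$ on $(0,\infty)$.

In the variables $v=\Phi(X_n)$ and $u=-\beta^{-1}\log T_n$, the two steps of Algorithm~\ref{alg} act by
\[
P_\beta h(v):=\int_0^\infty h(v+s)\,\beta e^{-\beta s}\,\dd s,
\qquad
Ag(u):=\frac1{L(u)}\int_{(-\infty,u]}g\,\dd L .
\]
The stationary laws of $v$ and $u$ are
\[
m_\beta(\dd v):=\frac{e^{-\beta v}\,\dd L(v)}{Z(\beta)},
\qquad
\mu_\beta(\dd u):=m_\beta P_\beta(\dd u)=\frac{\beta e^{-\beta u}L(u)\,\dd u}{Z(\beta)} .
\]
By Fubini's theorem, $A$ is the adjoint of $P_\beta\colon L_2(\mu_\beta)\to L_2(m_\beta)$. Thus the auxiliary variable chain has the positive semi-definite Markov operator $Q_\beta:=AP_\beta$. Its spectral gap equals $\gamma_\rho(\beta)$ by \cite[Lemma~3.3]{NRS}, whose proof uses only adjointness and applies to every $\nu$; see also \cite[Theorem~3.2]{RS}.

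\begin{thm}\label{thm:converse}
Let $k>0$.
\begin{enumerate}
\item[(a)] If $\gamma_\rho(\beta)\ge1/(k+1)$ for all $\beta>0$, then $\rho$ is bounded, the function $\widetilde\ell(t):=\inf_{\beta>0}t^{-\beta}Z(\beta)$ belongs to $\cL_k$, and
\[
\ell_\rho\le\widetilde\ell\le4(k+1)\,\ell_\rho .
\]
\item[(b)] If $\ell_\rho\le\widetilde\ell\le C\ell_\rho$ for some $\widetilde\ell\in\cL_k$, then $\gamma_\rho(\beta)\ge\frac1{C(k+1)}$ for all $\beta>0$.
\end{enumerate}
\end{thm}

\begin{rem}
The hybrid slice samplers covered by \cite[Theorem~11]{PRSW} have gaps no larger than that of Algorithm~\ref{alg}. The conclusion of (a) is therefore necessary for any of them to have a gap of at least $1/(k+1)$ at all temperatures, however it is tuned to $\beta$.
\end{rem}

The proof rests on a formula for the Dirichlet form which is linear in $L$. It is a version of the classical fact that the identity minus the Hardy averaging operator is an isometry \cite{BHS}.

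\begin{lem}\label{lem:form}
With the infimum over bounded $h$ that are not $\mu_\beta$-a.e.\ constant,
\begin{equation}\label{eq:form}
\gamma_\rho(\beta)=\inf_h\frac{\int(h-P_\beta h)^2\,L\,e^{-\beta u}\,\dd u}{\min_{c\in\R}\int(h-c)^2\,L\,e^{-\beta u}\,\dd u}.
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
\gamma_\rho(\beta)\le\frac1{1+\beta^2(\log Z)''(\beta)},
\end{equation}
and for $a\in\R$ and $p:=\mu_\beta([a,\infty))$,
\begin{equation}\label{eq:cut}
\gamma_\rho(\beta)\,p(1-p)\,Z(\beta)e^{\beta a}\le L(a-)-\int_{(-\infty,a)}e^{-\beta(a-v)}\,\dd L(v).
\end{equation}
\end{lem}

\begin{proof}
The gap is the infimum of $\mathcal E(h)/\mathrm{Var}_{\mu_\beta}(h)$, where
\[
\mathcal E(h):=\langle h-Q_\beta h,h\rangle_{\mu_\beta}=\int\big(P_\beta(h^2)-(P_\beta h)^2\big)\,\dd m_\beta .
\]
By density, bounded $h$ suffice. For such $h$, the function $g=P_\beta h$ is bounded and Lipschitz, with $g'=\beta(g-h)$. Integration by parts gives $P_\beta(\phi-\phi'/\beta)=\phi$ for bounded Lipschitz $\phi$. For $\phi=g^2$ this reads $P_\beta(h^2-(h-g)^2)=g^2$. Hence $\mathcal E(h)=\int(h-g)^2\,\dd\mu_\beta$, which is \eqref{eq:form}.

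For $h(u)=u$ we have $\mathcal E(h)=\beta^{-2}$ and $\mathrm{Var}_{\mu_\beta}(h)=\beta^{-2}+(\log Z)''(\beta)$. This gives \eqref{eq:var}. For $h=\one_{[a,\infty)}$ the variance is $p(1-p)$, and $P_\beta h-h=e^{-\beta(a-u)}\one_{\{u<a\}}$. Therefore
\[
Z(\beta)e^{\beta a}\,\mathcal E(h)=\int_{-\infty}^a\beta e^{-\beta(a-u)}L(u)\,\dd u=\int_{(-\infty,a)}\big(1-e^{-\beta(a-v)}\big)\,\dd L(v),
\]
which gives \eqref{eq:cut}.
\end{proof}

The quantity $\beta^2(\log Z)''(\beta)$ is the varentropy of $\pi_\beta$; see \cite{FMW} for its role in the log-concave case.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) For constant $\rho$ we have $\widetilde\ell=\ell_\rho\in\cL_k$. Otherwise $F:=\log Z$ satisfies $0<F''(\beta)\le k/\beta^2$ by \eqref{eq:var}. Thus $F'$ increases to a finite limit, which equals $\lim F(\beta)/\beta=\log\|\rho\|_\infty$. So $\rho$ is bounded. After normalization, $-F'$ is a decreasing diffeomorphism from $(0,\infty)$ onto an interval $(0,u_*)$ with $u_*\le\infty$.

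Put $\widetilde L(u):=\widetilde\ell(e^{-u})$. On $(0,\infty)$ the function
\[
S(u):=\log\widetilde L(u)=\inf_{\beta>0}\big(\beta u+F(\beta)\big)
\]
is concave and non-decreasing. It is finite, because $\widetilde L\ge L$ by Markov's inequality. At $u=-F'(\beta)$ we have
\[
S'(u)=\beta,\qquad S''(u)=-\frac1{F''(\beta)}\le-\frac{S'(u)^2}{k}.
\]
Hence $e^{S/k}$ is concave on $(0,u_*)$. It is continuous, non-decreasing and constant on $[u_*,\infty)$, so it is concave on $(0,\infty)$. Letting $\beta\to\infty$ shows that $\widetilde L=L$ on $(-\infty,0]$. Thus $\widetilde\ell\in\cL_k$.

Now fix $a>0$. The number $p=\mu_\beta([a,\infty))$ is continuous in $\beta$ and satisfies
\[
e^{-\beta a}\le p\le\frac{\beta^{-1}-F'(\beta)}{a}.
\]
So $p=1/2$ for some $\beta$. For this $\beta$, \eqref{eq:cut} gives $\widetilde L(a)\le Z(\beta)e^{\beta a}\le4(k+1)L(a)$.

(b) We may take $M=1$ in \eqref{eq:radius}. If $\widetilde\ell\in\Lambda_k$, then \eqref{eq:known} and \eqref{eq:form} give, for bounded $h$,
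\[
\min_c\int(h-c)^2\,\widetilde L\,e^{-\beta u}\,\dd u\le(k+1)\int(h-P_\beta h)^2\,\widetilde L\,e^{-\beta u}\,\dd u .
\]
The inequality extends to $\cL_k$ by dominated convergence, on replacing $\widetilde L(u)^{1/k}$ by $\min\{\widetilde L(u)^{1/k},nu\}+u/n$ for $u>0$. As in the Holley--Stroock argument \cite{HS}, we now use $L\le\widetilde L$ on the left and $\widetilde L\le CL$ on the right. Then \eqref{eq:form} gives the claim.
\end{proof}

\begin{cor}
We have $\inf_{\beta>0}\gamma_\rho(\beta)>0$ if and only if $\rho$ is bounded and $\sup_{u>0}L(2u)/L(u)<\infty$.
\end{cor}

\begin{proof}
If $\gamma_\rho\ge1/(k+1)$, then part (a) and the concavity of $\widetilde L^{1/k}$ give
\begin{equation}\label{eq:growth}
L(ru)\le4(k+1)\,r^kL(u),\qquad r\ge1,\ u>0 .
\end{equation}
Conversely, let $L(2u)\le2^kL(u)$ for some $k>0$. Then $\psi:=L^{1/k}$ satisfies $\psi(ru)\le2r\psi(u)$ for $r\ge1$. The concave function $u\mapsto\inf_{a>0}\psi(a)(1+2u/a)$ therefore lies between $\psi$ and $3\psi$, and part (b) applies.
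\end{proof}

The next example shows that Theorem~\ref{thm:converse}(a) is optimal up to the number $4$. The spectra in it are those of classical two-component Gibbs samplers \cite{DKS}.

\begin{example}\label{ex:families}
For $c,k,\delta>0$ and $u\ge0$ consider
\begin{align}
L(u)&=c\,u^k,\label{eq:gamma}\\
L(u)&=c\binom{\lfloor u/\delta\rfloor+k}{\lfloor u/\delta\rfloor}.\label{eq:nb}
\end{align}
Then $m_\beta$ is a gamma law, respectively a negative binomial law on $\delta\mathbb N_0$. On $\R^d$, the first case arises from $\Phi(x)=|x|^{d/k}$. The second arises, with $k=d$, from $\Phi(x)=\delta\sum_i\lfloor|x_i|\rfloor$.

In the first case, $A$ multiplies $u^n$ by $k/(k+n)$. In the second it does the same to $j(j-1)\cdots(j-n+1)$, where $j=\lfloor u/\delta\rfloor$. Hence the self-adjoint operator $P_\beta A$ on $L_2(m_\beta)$ preserves the degree $n$ of a polynomial and multiplies its leading coefficient by $k/(k+n)$. Polynomials are dense, since $m_\beta$ has an exponential moment. So the non-zero spectrum of $P_\beta A$, and hence of $Q_\beta$, consists of the simple eigenvalues $k/(k+n)$, $n\ge0$. In particular $\gamma_\rho\equiv1/(k+1)$.

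The level-set function given by \eqref{eq:gamma} is not comparable to any member of $\cL_{k'}$ with $k'<k$. The function \eqref{eq:nb} jumps by the factor $k+1$ at $\delta$, whereas $\widetilde L$ must be continuous there. So the factor in Theorem~\ref{thm:converse}(a) is at least $k+1$ for every choice of $\widetilde\ell$.
\end{example}

\section{Temperature independent spectral gap}\label{sec:constant}

From now on $\|\rho\|_\infty=1$, and we assume the tail condition
\begin{equation}\label{eq:S}
\lim_{u\to\infty}\frac{L(u+1)}{L(u)}=1.\tag{T}
\end{equation}
It holds if $\nu$ is finite, and also if $\ell_\rho$ lies in some class $\cL_m$. By the Brunn--Minkowski inequality, the latter covers all log-concave Lebesgue densities.

\begin{thm}\label{thm:constant}
Let $\rho$ be bounded and non-constant, and assume \eqref{eq:S}. Then $\gamma_\rho$ is real-analytic with values in $(0,1)$. It is constant on an open interval if and only if $L$ has the form \eqref{eq:gamma} or \eqref{eq:nb}.
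\end{thm}

A different characterization of the gamma laws by a property that persists under exponential tilting, in terms of quantiles, is given in \cite{PKL}.

\subsection{Eigenfunctions of the auxiliary variable Markov chain}

Multiplication by the square root of the density of $\mu_\beta$ is unitary from $L_2(\mu_\beta)$ to $L_2(0,\infty)$. It turns $Q_\beta$ into the integral operator with the symmetric kernel
\begin{equation}\label{eq:kernel}
K_\beta(u,w)=\beta e^{-\beta(w-u)/2}\sqrt{\frac{L(u)}{L(w)}}\;b_\beta(u),\qquad 0<u\le w,
\end{equation}
where
\begin{equation}\label{eq:b}
b_\beta(u):=\frac1{L(u)}\int_{[0,u]}e^{-\beta(u-v)}\,\dd L(v)
=\int_0^\infty e^{-s}\Big(1-\frac{L(u-s/\beta)}{L(u)}\Big)\dd s\in[0,1].
\end{equation}
We split the kernel according to whether $\min\{u,w\}\le R$. The first part is Hilbert--Schmidt, because $K_\beta\le\beta e^{-\beta|u-w|/2}$. By Young's inequality, the second part has norm at most $4\sup_{u>R}b_\beta(u)$, and this tends to zero as $R\to\infty$ by \eqref{eq:S}. Hence $Q_\beta$ is compact. We list its eigenvalues as $1=\lambda_0(\beta)\ge\lambda_1(\beta)\ge\dots\ge0$, so that $\gamma_\rho=1-\lambda_1$.

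For $\theta\ge0$ and $z\in\mathbb C$ consider the Volterra equation
\begin{equation}\label{eq:volterra}
g(u)=-1+z\int_0^u\big(g-(1+\theta)Ag\big)(v)\,\dd v,\qquad u\ge0 .
\end{equation}
Since $|Ag(v)|\le\sup_{[0,v]}|g|$, Picard iteration shows that it has a unique continuous solution $g_{z,\theta}=\sum_{n\ge0}z^np_n$. Here $p_0=-1$, $p_1(u)=\theta u$, and
\begin{equation}\label{eq:series}
p_{n+1}(u)=\int_0^u\big(p_n-(1+\theta)Ap_n\big)\,\dd v,\qquad |p_n(u)|\le\frac{((2+\theta)u)^n}{n!}.
\end{equation}

\begin{lem}\label{lem:eigen}
Let $\rho$ be as in Theorem~\ref{thm:constant}.
\begin{enumerate}
\item[(a)] If $h$ is an eigenfunction of $Q_\beta$ with eigenvalue $1/(1+\theta)$, then $P_\beta h$ is a non-zero multiple of $g_{\beta,\theta}$. All non-zero eigenvalues are simple.
\item[(b)] The function $\lambda_1$ is real-analytic with values in $(0,1)$.
\item[(c)] Define $\theta=\theta(\beta)$ by $\lambda_1(\beta)=1/(1+\theta)$, and put
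\[
g_\beta:=g_{\beta,\theta},\qquad h_\beta:=(1+\theta)Ag_\beta .
\]
Then $g_\beta$ and $h_\beta$ are non-decreasing, and $g_\beta=P_\beta h_\beta\ge h_\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $g=g_{\beta,\theta}$ and $\widetilde g=P_\beta h\in L_2(m_\beta)$. We have $h=(1+\theta)A\widetilde g$ almost everywhere. So $\widetilde g$ is non-zero and determines $h$. It is locally absolutely continuous on $(0,\infty)$, with $\widetilde g\,'=\beta(\widetilde g-(1+\theta)A\widetilde g)$. The function $g$ satisfies the same equation, and $\dd(LAg)=g\,\dd L$. The product rule then shows that
\[
W:=e^{-\beta u}L\,(\widetilde g\,Ag-g\,A\widetilde g)
\]
is constant on $(0,\infty)$.

If $L(0)>0$, then $\widetilde g$ is continuous at zero, so $W=0$. If $L(0)=0$, then $LA\widetilde g\to0$ and $Ag\to-1$ at zero. In this case $W\ne0$ would give $|\widetilde g|\ge c/L$ near zero for some $c>0$. Then $\int_{(0,u]}|\widetilde g|\,\dd L\ge c$ for all small $u$, contradicting integrability.

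So $W=0$ in both cases, which implies $(\widetilde g/g)'=0$ near zero. Hence $\widetilde g$ extends continuously to zero, and uniqueness for \eqref{eq:volterra} gives the claim.

(b) We have $\lambda_1<1$ by (a) and $\lambda_1>0$ by \eqref{eq:var}. With the first expression in \eqref{eq:b}, the kernel \eqref{eq:kernel} is holomorphic in $\operatorname{Re}\beta>0$ and bounded by $|\beta|e^{-|u-w|\operatorname{Re}\beta/2}$. It thus defines a holomorphic family of bounded operators. Simple isolated eigenvalues of such a family are analytic \cite[Chapter~VII, \S1.3]{Ka}.

(c) Both $P_\beta$ and $A$ preserve non-decreasing functions; this is the stochastic monotonicity used in \cite{RR99}. The centered indicators of half-lines $[a,\infty)$ span a dense subspace of $L_2^0(\mu_\beta)$. So one of them, say $\phi$, is not orthogonal to $h_\beta$. Then $\lambda_1^{-n}Q_\beta^n\phi$ converges to a non-zero multiple of $h_\beta$. Hence the right-continuous function $h_\beta$ is monotone, and $g_\beta=P_\beta h_\beta$ is monotone in the same direction. That direction is fixed by $g_\beta'(0+)=\beta\theta>0$.
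\end{proof}

The next lemma controls the eigenfunction at low temperature, beyond the last large jump of $L$. Put
\[
J(a):=\sup_{u>a}\Big(1-\frac{L(u-)}{L(u)}\Big).
\]

\begin{lem}\label{lem:tail}
Let $a>0$ and $J(a)<\liminf_{\beta\to\infty}\lambda_1(\beta)$. There are $C,\sigma>0$ such that, for all large $\beta$, we have $h_\beta(a)>0$ and
\begin{align}
0<g_\beta(u)&\le C\,e^{(2+\theta)a\beta}\,e^{\sigma u},&&u\ge a,\label{eq:upper}\\
\frac{g_\beta(a)}{h_\beta(a)}-1&\ge\theta\,e^{-\beta s}\Big(1-\frac{L(a)}{L(a+s)}\Big),&&s>0.\label{eq:lower}
\end{align}
Furthermore, $g_\beta(a)/h_\beta(a)\to1$ as $\beta\to\infty$.
\end{lem}

\begin{proof}
Choose $j$ with $J(a)<j<\liminf\lambda_1$. There is $\eps>0$ such that
\[
1-\frac{L(\max\{a,u-\eps\})}{L(u)}\le j\qquad\text{for all }u>a .
\]
Indeed, suppose that this fails at points $u_n$ for a sequence $\eps_n\to0$. By \eqref{eq:S} the $u_n$ are bounded. An accumulation point cannot be $a$, by right-continuity, and cannot exceed $a$, since $J(a)<j$.

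Choose $\sigma$ with $j+e^{-\sigma\eps}<\liminf\lambda_1$, and put
\[
\chi(u):=e^{\sigma(u-a)},\qquad T\phi:=(1+\theta)A(\one_{(a,\infty)}P_\beta\phi).
\]
We have $P_\beta\chi=\frac\beta{\beta-\sigma}\chi$ and $A(\one_{(a,\infty)}\chi)\le(j+e^{-\sigma\eps})\chi$. So $T\chi\le q\chi$ for a fixed $q<1$ and all large $\beta$. The operator $T$ is self-adjoint on $L_2([a,\infty),\mu_\beta)$ and has a non-negative kernel. Schur's test therefore gives $\|T\|\le q$.

On $[a,\infty)$ the eigenvalue equation reads $h_\beta=h_\beta(a)L(a)/L+Th_\beta$. Hence, almost everywhere there,
\[
h_\beta=h_\beta(a)\sum_{n\ge0}T^n\big(L(a)/L\big),
\qquad 0<\sum_{n\ge0}T^n\big(L(a)/L\big)\le\frac{\chi}{1-q}.
\]
Since $h_\beta$ is non-decreasing, centered and non-zero, it is eventually positive. So $h_\beta(a)>0$. Applying $P_\beta$ gives $h_\beta(a)\le g_\beta\le Ch_\beta(a)\chi$ on $[a,\infty)$. Also $h_\beta(a)\le g_\beta(a)\le e^{(2+\theta)a\beta}$ by \eqref{eq:series}. This proves \eqref{eq:upper}.

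Finally, for $u\ge a$,
\[
h_\beta(u)-h_\beta(a)=\frac1{L(u)}\int_{(a,u]}\big((1+\theta)g_\beta-h_\beta(a)\big)\,\dd L .
\]
As $\theta$ stays bounded, it follows that
\[
\theta\Big(1-\frac{L(a)}{L(u)}\Big)\le\frac{h_\beta(u)}{h_\beta(a)}-1\le C'\chi(u)\Big(1-\frac{L(a)}{L(u)}\Big).
\]
Apply $P_\beta$ and evaluate at $a$. The left inequality gives \eqref{eq:lower}. The right one gives the last assertion, by right-continuity of $L$ and dominated convergence.
\end{proof}

\subsection{Classification result}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Lemma~\ref{lem:eigen}(b) and Example~\ref{ex:families}, it remains to determine $L$ when $\gamma_\rho\equiv1/(k+1)$ on $(0,\infty)$ for some $k>0$. Then $\theta=1/k$ does not depend on $\beta$, and \eqref{eq:growth} holds.

Call $a>0$ \emph{critical} if $L(a)\ge(k+1)L(a-)$. In \eqref{eq:cut} we have $pZ(\beta)e^{\beta a}=P_\beta L(a)$, which lies between $L(a)$ and $P_1L(a)$ for $\beta\ge1$. Since $Z(\beta)=e^{o(\beta)}$ as $\beta\to\infty$, we obtain
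\[
\int_{[0,a)}e^{\beta v}\,\dd L(v)\le e^{\beta a}\Big(L(a-)-\frac{L(a)}{k+1}\Big)+e^{o(\beta)}.
\]
At a critical point this forces
\begin{equation}\label{eq:critical}
L(a)=(k+1)L(a-)\qquad\text{and}\qquad L\text{ is constant on }[0,a).
\end{equation}
So there is at most one critical point. By \eqref{eq:S}, only finitely many relative jumps in $(a,\infty)$ exceed any given positive number. Hence Lemma~\ref{lem:tail} applies at every $a>0$ that has no critical point in $(a,\infty)$. We distinguish two cases.

\smallskip
\emph{Case 1: there is no critical point.}
Fix $u>0$. By \eqref{eq:series}, the function $\Psi(z):=g_{z,\theta}(u)$ is entire and of exponential type. We show that it is a polynomial. Since $a$ in \eqref{eq:upper} can be arbitrarily small,
\begin{equation}\label{eq:type}
\limsup_{\beta\to+\infty}\beta^{-1}\log|\Psi(\beta)|\le0 .
\end{equation}

Now let $\operatorname{Re}z\le0$ and $u_0:=1/|z|\le u$. Put $g=g_{z,\theta}$, $f=Ag$ and $w=g-(1+\theta)f$. As measures in $v$,
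\[
\dd f=\big(w(v-)+\theta f(v-)\big)\frac{\dd L}{L},\qquad \dd w=zw\,\dd v-(1+\theta)\,\dd f .
\]
We solve the second equation by variation of constants and use $|e^{zs}|\le1$ for $s\ge0$. For $Y:=|f|+|w|$ and $N:=(1+\theta)(2+\theta)$ this gives
\[
Y(r)\le Y(u_0)+N\int_{(u_0,r]}Y(v-)\,\frac{\dd L(v)}{L(v)},\qquad r\ge u_0 .
\]
By \eqref{eq:series}, $Y(u_0)$ is bounded in terms of $\theta$ alone. Gronwall's inequality, the bound $\dd L/L\le\dd\log L$ and \eqref{eq:growth} yield
\[
|\Psi(z)|\le C\Big(\frac{L(u)}{L(u_0)}\Big)^N\le C'(|z|u)^{kN}.
\]
Thus $\Psi(z)=O((1+|z|)^n)$ in the closed left half-plane, where $n:=\lceil kN\rceil$.

In the right half-plane, $\Psi(z)/(1+z)^n$ is holomorphic and of exponential type. It is bounded on the imaginary axis, and its type along the positive axis is non-positive by \eqref{eq:type}. By the Phragm\'en--Lindel\"of theorem \cite[Theorem~6.2.4]{Bo}, such a function is bounded. Liouville's theorem now shows that $\Psi$ is a polynomial of degree at most $n$.

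The number $n$ does not depend on $u$. So there is a largest $m\ge1$ with $p_m\not\equiv0$. From $p_{m+1}\equiv0$ and right-continuity we get $p_m=(1+\theta)Ap_m$ on $(0,\infty)$, and hence
\[
L\,\dd p_m=\theta\,p_m\,\dd L .
\]
The absolutely continuous part of this identity is a linear homogeneous differential equation for $p_m$ with locally integrable coefficient. So $p_m$ has no zero in $(0,\infty)$. It follows that $L$ is locally absolutely continuous there and $L=c|p_m|^k$.

By \eqref{eq:series}, $L(u)=O(u^{mk})$ as $u\to0$. On the other hand, \eqref{eq:growth} gives $L(u)\ge c'u^k$ for $u\le1$. Hence $m=1$, and $p_1(u)=\theta u$ gives \eqref{eq:gamma}.

\smallskip
\emph{Case 2: there is a critical point $\delta$.}
By \eqref{eq:critical}, $L$ agrees on $[0,\delta]$ with \eqref{eq:nb} for $c=L(0)$. Suppose that it does so on $[0,a]$, where $a=n\delta$ and $n\ge1$. With $y:=e^{\beta\delta}-1$ we claim that
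\begin{equation}\label{eq:lattice}
g_\beta(i\delta)=\theta yi-1,\qquad h_\beta(i\delta)=g_\beta(i\delta)-\theta,\qquad 0\le i\le n .
\end{equation}
This is clear for $i=0$. On an interval where $L$ is constant, $h_\beta$ is constant and $(g_\beta-h_\beta)'=\beta(g_\beta-h_\beta)$. So $g_\beta$ increases by $\theta y$ from one lattice point to the next. The formula for $h_\beta$ at that point follows because $A$ multiplies the function $i$ by $k/(k+1)$, as in Example~\ref{ex:families}. This proves \eqref{eq:lattice} by induction on $i$.

By \eqref{eq:lattice}, $g_\beta(a)/h_\beta(a)-1=O(e^{-\beta\delta})$. Comparison with \eqref{eq:lower} shows that $L$ is constant on $[a,a+\delta)$. With $\tau:=L(a)/L(a+\delta)$ we therefore have
\[
g_\beta(a+\delta)=\theta y(n+1)-1,\qquad
h_\beta(a+\delta)=\tau h_\beta(a)+(1+\theta)(1-\tau)\,g_\beta(a+\delta).
\]
By Lemma~\ref{lem:tail} at $a+\delta$, the ratio of these two numbers tends to one. Dividing by $\theta y$ and letting $\beta\to\infty$ gives
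\[
n+1=\tau n+(1+\theta)(1-\tau)(n+1),\qquad\text{that is,}\qquad \tau=\frac{n+1}{n+1+k}.
\]
So $L$ agrees with \eqref{eq:nb} on $[0,a+\delta]$. Induction on $n$ completes the proof.
\end{proof}

\section{Low temperature limit and uniqueness}\label{sec:limit}

\subsection{Limit of the spectral gap}

The function $L$ is \emph{regularly varying at zero with index $k$} if $L(su)/L(u)\to s^k$ as $u\to0$, for every $s>0$. We exclude jumps by the condition
\begin{equation}\label{eq:C}
L\text{ is continuous on }(0,\infty),\qquad \lim_{s\downarrow1}\limsup_{u\to0}\frac{L(su)}{L(u)}=1.\tag{C}
\end{equation}
It holds in every class $\cL_m$, and its second part follows from regular variation.

\begin{thm}\label{thm:limit}
Let $\rho$ be bounded, and assume \eqref{eq:S} and \eqref{eq:C}. Then $\liminf_{\beta\to\infty}\gamma_\rho(\beta)>0$. For $k\ge0$, we have $\gamma_\rho(\beta)\to1/(k+1)$ as $\beta\to\infty$ if and only if $L$ is regularly varying at zero with index $k$. In that case $\lambda_n(\beta)\to k/(k+n)$ for every $n\ge1$.
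\end{thm}

The ``only if'' part is a Mercerian theorem in the sense of \cite[Chapter~5]{BGT}, with an eigenvalue in place of an integral transform. Without \eqref{eq:C} both directions fail: the function \eqref{eq:nb} has index zero, but its gap is $1/(k+1)$.

\begin{proof}
Put $L^\beta(s):=L(s/\beta)/L(1/\beta)$. By \eqref{eq:C}, for each $\eps>0$ there is $\eta>0$ such that $L((1+\eta)u)\le e^\eps L(u)$ for all small $u$. By Helly's theorem, every sequence $\beta_j\to\infty$ then has a subsequence along which $L^{\beta_j}$ converges pointwise on $(0,\infty)$. The limit $L^\infty$ is non-decreasing and satisfies $L^\infty(1)=1$ and $L^\infty((1+\eta)s)\le e^\eps L^\infty(s)$ for all $s>0$. So it is positive and continuous, grows at most polynomially, and satisfies \eqref{eq:S}. Extended right-continuously at zero, it belongs to the density $\rho_\infty(v)=e^{-v}$ on $([0,\infty),\dd L^\infty)$. Denote the corresponding eigenvalues by $\lambda_n^\infty$. We claim that, along the subsequence,
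\begin{equation}\label{eq:conv}
\lambda_n(r\beta_j)\to\lambda_n^\infty(r)\qquad\text{for all }r>0,\ n\ge0 .
\end{equation}

By dilation, $K_{r\beta_j}$ is unitarily equivalent to the kernel \eqref{eq:kernel} formed with $L^{\beta_j}$ at inverse temperature $r$. By the second formula in \eqref{eq:b}, these kernels converge pointwise to the one formed with $L^\infty$. They are dominated by $re^{-r|u-w|/2}$, so their parts with $\min\{u,w\}\le R$ converge in Hilbert--Schmidt norm.

The remaining parts have norm at most $4\sup_{u>R/\beta_j}b_{r\beta_j}(u)$. For fixed $s$, we have $L(u-s/\beta)/L(u)\to1$ whenever $\beta\to\infty$ and $\beta u\to\infty$. To see this, pass to a subsequence on which $u$ converges in $[0,\infty]$, and use \eqref{eq:C} if the limit is finite and \eqref{eq:S} otherwise. By \eqref{eq:b} it follows that $b_\beta(u)\to0$ in the same regime. Hence
\[
\lim_{R\to\infty}\limsup_{j\to\infty}\ \sup_{u>R/\beta_j}b_{r\beta_j}(u)=0 .
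\]
The remaining part of the limit kernel is also small for large $R$, since $L^\infty$ satisfies \eqref{eq:S}. So the operators converge in norm, which proves \eqref{eq:conv}.

Since $\lambda_1^\infty(1)<1$ for every such limit, $\liminf\gamma_\rho>0$. If $L$ is regularly varying with index $k$, then always $L^\infty(s)=s^k$. The limits of the eigenvalues then follow from Example~\ref{ex:families}, or for $k=0$ from the fact that the limit operator has rank one.

Conversely, let $\gamma_\rho(\beta)\to1/(k+1)$. By \eqref{eq:conv}, $\gamma_{\rho_\infty}\equiv1/(k+1)$. Since $L^\infty$ is continuous on $(0,\infty)$, Theorem~\ref{thm:constant} gives $L^\infty(s)=s^k$, where $k=0$ corresponds to constant $\rho_\infty$. All subsequential limits thus coincide, and $L^\beta(s)\to s^k$.
\end{proof}

\subsection{Uniqueness result}

We can now prove a converse to \cite[Corollary~3.7]{NRS}. The two densities below may live on different spaces.

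\begin{thm}\label{thm:unique}
Let $\|\rho_1\|_\infty=\|\rho_2\|_\infty=1$. Assume that $L_1$ and $L_2$ satisfy \eqref{eq:S}, are continuous, and are regularly varying at zero with positive indices. Assume also that for each $a\ge0$ the ratio $L_2/L_1$ is monotone on some interval $(a,a+\eps)$. If $\gamma_{\rho_1}=\gamma_{\rho_2}$ on a non-empty open interval, then $\ell_{\rho_2}$ is a constant multiple of $\ell_{\rho_1}$.
\end{thm}

\begin{rem}
Some regularity is necessary, since \eqref{eq:gamma} and \eqref{eq:nb} have the same eigenvalues at every temperature. We do not know whether the assumption on $L_2/L_1$ can be removed.
\end{rem}

As in Borg's approach to inverse Sturm--Liouville problems \cite{Borg}, we first show that the difference of the coefficients is orthogonal to certain products of eigenfunctions. These products change sign. We then show that a suitable average over the temperature makes them non-negative.

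\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By analyticity the gaps agree for all $\beta$. By Theorem~\ref{thm:limit} the two indices equal the same $k>0$, and the common value $\theta(\beta)$ tends to $1/k$. Lemma~\ref{lem:tail} applies to both densities at every $a>0$.

Let $\xi:=\dd\log(L_2/L_1)$, a signed Radon measure on $(0,\infty)$, and suppose that $\xi\ne0$. We apply the monotonicity assumption at the infimum of its support and interchange the densities if necessary. This gives $0<a_1<a_2<a_3$ with
\begin{equation}\label{eq:sign}
\xi\ge0\ \text{ on }(0,a_3),\qquad \xi([a_1,a_2])>0 .
\end{equation}
By regular variation, $|\xi|([u,2u])$ is bounded for small $u$. By \eqref{eq:S}, $|\xi|([u,u+1])$ is bounded for large $u$. Hence
\begin{equation}\label{eq:moments}
\int_0^{a_3}\sqrt u\,\dd|\xi|<\infty,\qquad\int_{a_3}^\infty e^{-u}L_1(u)\,\dd|\xi|<\infty .
\end{equation}

\emph{Step 1: an orthogonality relation.}
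Let $g_i$ be the function $g_\beta$ of Lemma~\ref{lem:eigen}(c) for $\rho_i$. Let $f_i:=A_ig_i$, where $A_i$ is formed with $L_i$. Then
\[
g_i'=\beta\big(g_i-(1+\theta)f_i\big),\qquad \dd f_i=(g_i-f_i)\,\dd\log L_i .
\]
Because $\theta$ is the same for both densities, the product rule gives
\[
\dd\big[e^{-\beta u}L_1\,(g_1f_2-g_2f_1)\big]=e^{-\beta u}L_1\,g_1\,(g_2-f_2)\,\dd\xi .
\]
The bracket vanishes at zero. For large $\beta$ it also vanishes at infinity, by \eqref{eq:upper}. Thus, for large $\beta$,
\begin{equation}\label{eq:orth}
\int_0^\infty\kappa_\beta\,\dd\xi=0,\qquad
\kappa_\beta(u):=e^{-\beta u}\,\frac{L_1(u)}{L_1(1/\beta)}\,g_1(u)\big(g_2(u)-f_2(u)\big).
\end{equation}
Absolute convergence of the integral follows from \eqref{eq:moments} and the next step.

\smallskip
\emph{Step 2: estimates of $\kappa_\beta$.}
The function $s\mapsto g_i(s/\beta)$ solves \eqref{eq:volterra} with $z=1$ and with $L_i^\beta$ in place of $L$. The measures $\dd L_i^\beta$ converge weakly to $\dd(s^k)$ on bounded intervals. By induction, each term $p_n$ of the series converges locally uniformly, and by \eqref{eq:series} so does the sum. In the limit, $p_1(s)=s/k$ and $p_2=0$. Therefore
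\[
g_i(s/\beta)\to\frac sk-1,\qquad f_i(s/\beta)\to\frac s{k+1}-1,
\]
and
\begin{equation}\label{eq:kappa}
\kappa_\beta(s/\beta)\to\kappa(s):=\frac{s^{k+1}(s-k)\,e^{-s}}{k^2(k+1)},\qquad s>0 .
\end{equation}
For fixed $s_0$ and large $\beta$, we have $|g_i|\le C$ and $|g_2'|\le C\beta$ on $[0,s_0/\beta]$. So $|g_2-f_2|\le C\beta u$ there, and
\begin{equation}\label{eq:small}
|\kappa_\beta(s/\beta)|\le C's,\qquad 0<s\le s_0 .
\end{equation}
By Lemma~\ref{lem:eigen}(c), for large $\beta$ we have $g_i\ge1/(2k)$ on $[(k+1)/\beta,\infty)$. The same lemma gives $g_2-f_2\ge\frac{\theta}{1+\theta}g_2$. Hence there is $c_0>0$ such that, for large $\beta$,
\begin{equation}\label{eq:positive}
\kappa_\beta(u)\ge c_0e^{-\beta u},\qquad u\ge(k+1)/\beta .
\end{equation}
Finally, fix $a\in(0,a_3)$. For large $\beta$ we have $0\le g_2-f_2\le g_2$ on $[a,\infty)$, and $1/L_1(1/\beta)$ grows at most polynomially. We use \eqref{eq:upper} and \eqref{eq:moments}, and then let $a$ be arbitrarily small. This gives
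\begin{equation}\label{eq:far}
\int_{a_3}^\infty|\kappa_\beta|\,\dd|\xi|\le e^{-a_3\beta+o(\beta)} .
\end{equation}

\emph{Step 3: averaging over the temperature.}
We claim that, for all large $B$,
\begin{equation}\label{eq:average}
\overline\kappa_B(u):=\int_B^\infty\kappa_\beta(u)\,\frac{\dd\beta}{\beta^{3/2}}
=\sqrt u\int_{Bu}^\infty\kappa_{s/u}(u)\,\frac{\dd s}{s^{3/2}}\ \ge0\qquad\text{for all }u>0 .
\end{equation}
The function $\kappa$ is negative on $(0,k)$ and positive on $(k,\infty)$, and
\[
k^2(k+1)\int_0^\infty\kappa(s)\,\frac{\dd s}{s^{3/2}}=\Gamma(k+\tfrac32)-k\,\Gamma(k+\tfrac12)=\tfrac12\Gamma(k+\tfrac12)>0 .
\]
So we can fix $s_0>k+1$ such that
\[
\eta:=\inf_{0\le x\le k+1}\int_x^{s_0}\kappa(s)\,\frac{\dd s}{s^{3/2}}>0 .
\]
By \eqref{eq:kappa}, \eqref{eq:small} and dominated convergence, for large $B$,
\[
\int_0^{s_0}\sup_{\beta\ge B}\big|\kappa_\beta(s/\beta)-\kappa(s)\big|\,\frac{\dd s}{s^{3/2}}<\eta .
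\]
If $Bu\le k+1$, the part of the last integral in \eqref{eq:average} over $[Bu,s_0]$ is therefore positive, and the rest is positive by \eqref{eq:positive}. If $Bu>k+1$, the whole integrand is positive by \eqref{eq:positive}. This proves the claim.

\smallskip
\emph{Step 4: conclusion.}
Integrate \eqref{eq:orth} against $\beta^{-3/2}\dd\beta$ over $[B,\infty)$. By \eqref{eq:small} and \eqref{eq:positive}, the negative part of $\kappa_\beta(u)$ is at most $C\beta u\,\one_{\{\beta u\le k+1\}}$. Its integral against $\beta^{-3/2}\dd\beta$ is $O(\sqrt u)$. So \eqref{eq:moments} allows us to interchange the integrals on $(0,a_3)$. By \eqref{eq:far},
\[
\int_0^{a_3}\overline\kappa_B\,\dd\xi\le e^{-a_3B+o(B)} .
\]
On the other hand, \eqref{eq:sign}, \eqref{eq:average} and \eqref{eq:positive} give
\[
\int_0^{a_3}\overline\kappa_B\,\dd\xi\ge c_0\,\xi([a_1,a_2])\int_B^\infty e^{-a_2\beta}\,\frac{\dd\beta}{\beta^{3/2}}=e^{-a_2B+o(B)} .
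\]
Since $a_2<a_3$, these bounds contradict each other for large $B$. Hence $\xi=0$.
\end{proof}

\subsection{Analytic potentials and further examples}

Let $\nu$ be the Lebesgue measure. We call a potential $\Phi$ with $\min_G\Phi=0$ \emph{tame} in either of the following cases:
\begin{itemize}
\item $G=\R^d$, and $\Phi$ is a polynomial with $\Phi(x)\to\infty$ as $|x|\to\infty$;
\item $G\subset\R^d$ is a compact ball or box with non-empty interior, and $\Phi$ is non-constant and real-analytic on a connected neighborhood of $G$.
\end{itemize}
We use two known facts about such potentials. First, by resolution of singularities, $L$ is regularly varying at zero. Its index is a positive rational number $k(\Phi)$, the real log canonical threshold or learning coefficient \cite[Theorem~7.1]{Wa}. Second, $L$ is a polynomial in globally subanalytic functions and their logarithms \cite{CLR}. It is therefore definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}. Definable functions of one variable are $C^1$ and monotone on each of finitely many intervals that cover their domain up to finitely many points.

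\begin{cor}\label{cor:analytic}
Let $\rho=e^{-\Phi}$ and $\widetilde\rho=e^{-\widetilde\Phi}$ have tame potentials, possibly in different dimensions.
\begin{enumerate}
\item[(a)] We have $\gamma_\rho(\beta)\to1/(k(\Phi)+1)$ as $\beta\to\infty$. If $\Phi$ has a minimizer in the interior of $G\subseteq\R^d$, the limit is at least $2/(d+2)$.
\item[(b)] The functions $\gamma_\rho$ and $\gamma_{\widetilde\rho}$ agree on a non-empty open interval if and only if $\ell_{\widetilde\rho}=c\,\ell_\rho$ for some $c>0$.
\end{enumerate}
\end{cor}

\begin{proof}
The sets $\{\Phi=u\}$ are Lebesgue null, so $L$ is continuous and \eqref{eq:C} holds. Condition \eqref{eq:S} is clear for compact $G$. A coercive polynomial grows at least like a positive power of $|x|$, so in that case $L$ grows at most polynomially. The definable function $L'/L$ has a limit in $[0,\infty]$ at infinity, and this limit must then be zero. So \eqref{eq:S} holds again.

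The ratio of two definable functions is definable, and hence piecewise monotone. Thus Theorems~\ref{thm:limit} and~\ref{thm:unique} apply, and the ``if'' part of (b) follows from \eqref{eq:form}. Near an interior minimizer $x_0$ we have $\Phi(x)\le C|x-x_0|^2$. Hence $L(u)\ge cu^{d/2}$ for small $u$, and $k(\Phi)\le d/2$.
\end{proof}

\begin{example}
Let $\Phi(x)=(x_1\cdots x_d)^2$ on $[-1,1]^d$. As $\beta\to\infty$, the target concentrates near the union of the coordinate hyperplanes. For $0<u\le1$,
\[
L(u)=2^d\sqrt u\,\sum_{j=0}^{d-1}\frac{(\frac12\log u^{-1})^j}{j!}.
\]
So $k(\Phi)=1/2$, and the spectral gap converges to $2/3$ in every dimension.
\end{example}

\begin{example}
The volcano density of \cite[Example~3.16]{NRS} has, after normalization, the potential $\Phi(x)=(|x|^d-1)^2$ on $\R^d$. Up to a constant factor, $L(u)=\min\{2\sqrt u,1+\sqrt u\}$. Since $L^2$ is concave, \eqref{eq:known} gives $\gamma_\rho\ge2/3$. By Theorem~\ref{thm:limit}, $\gamma_\rho(\beta)\to2/3$, so this is the best bound valid at all temperatures. By Theorem~\ref{thm:constant}, it is strict except possibly at isolated values of $\beta$.
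\end{example}

\end{document}
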